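\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Multilevel kernel EDMD: optimal error bounds]{Multilevel kernel extended dynamic mode decomposition: optimal error bounds for stochastic dynamics}
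\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many simulations are needed to approximate a stochastic Koopman operator to $L^\infty$-accuracy $\eps$, uniformly over the unit ball of a Sobolev reproducing kernel Hilbert space $H^{\nu+n/2}(\Omega)$, $\Omega\subset\R^n$. The error bound of Hertel, Philipp, Schaller and Worthmann for kernel extended dynamic mode decomposition (kEDMD) requires at least of order $\eps^{-4-2n/\nu}$ simulations. We show that a multilevel version of kEDMD needs only $\eps^{-2-n/\nu}$ under the same assumptions. If random seeds can be reused and the simulated state depends on the initial state with mean smoothness $\beta$, the number drops to $\eps^{-2-(n-2\beta)/\nu}$ for $2\beta<n$ and to $\eps^{-2}$ for $2\beta>n$. We prove lower bounds for all methods that match these results up to constants, including the dependence on the confidence level and on the number of sampling rounds.
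\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 37M99, 47B32, 62L05, 65C05, 65D12

\section{Introduction}

The Koopman operator describes a nonlinear or random system by its linear action on observables, see~\cite{Overview} for a recent survey. Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) approximates this operator from data. For Wendland and Mat\'ern kernels, the underlying reproducing kernel Hilbert space (RKHS) is a Sobolev space $H^s(\Omega)$ with $\Omega\subset\R^n$ and $\nu=s-n/2>0$. Conditions for the Koopman invariance of such spaces are given in~\cite{Koehne,HPSW,Colbrook}.

Pointwise error bounds for kEDMD were proved in~\cite{Koehne} for deterministic systems, and by Hertel, Philipp, Schaller and Worthmann~\cite{HPSW} for stochastic ones. The bound in~\cite{HPSW} holds for one observable at a time. Its Monte Carlo term contains the inverse kernel matrix and grows polynomially as the design is refined. The authors name multilevel Monte Carlo as an important extension. Uniform bounds also follow from regression theory for $N$ independent data pairs~\cite{FS,LMMG}. For a Koopman operator that is Hilbert--Schmidt on $H^s(\Omega)$, these results and the Sobolev embedding give the error $N^{-\nu/(2s+n)+o(1)}$. Sup-norm bounds for scalar least squares estimators are developed and surveyed in~\cite{Peng}.

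In this paper, we replace the bound of~\cite{HPSW} by optimal ones. First, we remove the inverse kernel matrix from the bound for the original estimator and make the bound uniform in the observable. Second, we construct a multilevel estimator that needs fewer simulations. The gain is logarithmic for independent samples and polynomial when seeds can be reused. Third, we prove that no method can do better. Except for one borderline value of the smoothness, where a logarithmic gap remains, the upper and lower bounds agree up to constants.

Several ideas are taken from earlier work. Multilevel Monte Carlo for parameter-dependent expectations is due to Heinrich and Sindambiwe~\cite{HS}, see also~\cite{DH,KN}, and our exponent has the form familiar from Giles' complexity theorem~\cite{Giles}. The lower bounds in~\cite{HS,DH} concern classes defined by the smoothness of the integrand, whereas here the expectation is smoother than the individual simulations. Stopping the sampling of insignificant coefficients early is the principle of distilled sensing~\cite{HCN}, and the iterated-logarithm schedule comes from best-arm identification~\cite{AAAK}. Lower bounds for sequentially sampled scalar functions with independent noise appear in~\cite{Bull,CS}.

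We add two ingredients. The first is a stopping rule that controls all observables at once, although the Koopman operator need not be compact. The second is a family of simulators that proves optimality even when seeds are reused.

Section~\ref{s:main} introduces the setting and states the results. Section~\ref{s:multi} develops a multilevel decomposition of the Koopman operator. The error bounds are proved in Section~\ref{s:upper} and their optimality in Section~\ref{s:lower}. Section~\ref{s:concl} lists the remaining questions.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $U_r(x)$ for an open ball, $\chi_Q$ for an indicator function, $\cI$ for the identity, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. The norm and inner product of the RKHS $\bH$, and the norm of operators on $\bH$, carry no subscript. Positive constants $c,C$ may change from line to line. They depend only on $\Omega$, the kernel, and the parameters $\beta,B$ of Assumption~\ref{ass}. We set $\log^{[1]}t=\max\{1,\log t\}$ and denote the $R$-fold iterate of this function by $\log^{[R]}$. Induction on $R$ gives
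\begin{equation}\label{e:log}
\log^{[R]}(at)\le a\log^{[R]}t\qquad(a,t\ge1).
\end{equation}

\section{Stochastic Koopman operators: kernel EDMD and main results}\label{s:main}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, $s>n/2$, and $\nu=s-n/2$. We fix a kernel $\mathsf k$ whose RKHS $\bH$ equals $H^s(\Omega)$ with an equivalent norm. Examples are the Mat\'ern kernel of smoothness $\nu$ and the Wendland kernel $\mathsf k_{n,l}$, for which $\nu=l+1/2$. Functions in $\bH$ extend continuously to $\overline\Omega$. For $y\in\overline\Omega$, the feature $\Phi_y\in\bH$ is defined by $f(y)=\la f,\Phi_y\ra$.

\subsection{The Koopman operator and its simulation}

A \emph{simulator} consists of a random \emph{seed} $\omega$ and a measurable map $(x,\omega)\mapsto F(x,\omega)\in\overline\Omega$, $x\in\Omega$. The law $\rho_x$ of $F(x,\omega)$ is a transition kernel, and every transition kernel arises in this way. The Koopman operator is
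\[
(\cK f)(x)=\bE f(F(x,\omega))=\la f,\mu(x)\ra,\qquad \mu(x):=\bE\,\Phi_{F(x,\omega)}\in\bH .
\]
It satisfies $\|\cK f\|_\infty\le\|f\|_\infty$.

Let $\omega_1,\omega_2,\dots$ be independent seeds. A \emph{call} $(x,k)$ returns $F(x,\omega_k)$. The seeds themselves are not observed. An \emph{$R$-round method} makes its calls in at most $R$ batches. Each batch may depend measurably on internal randomness and on the answers to earlier batches. Using a new seed for each call amounts to independent sampling from the laws $\rho_x$, as in~\cite{HPSW}.

Throughout, we fix $\beta\ge0$. We put $\gamma=0$ if $\beta=0$ and $\gamma=\max\{1,\beta\}$ otherwise, and we require $\gamma<\nu$.

\begin{assumption}\label{ass}
The following hold with a constant $B\ge1$.
\begin{itemize}
\item[(i)] $\cK\in L(\bH,\bH)$ and $\|\cK\|\le B$.
\item[(ii)] If $\beta>0$, then for every $x\in\Omega$ there are random vectors $c_{x,\alpha}(\omega)$, $|\alpha|<\beta$, with $\|c_{x,\alpha}\|_{L^{2\gamma}}\le B$ and
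\[
\Big\|F(z,\cdot)-\sum_{|\alpha|<\beta}c_{x,\alpha}\,(z-x)^\alpha\Big\|_{L^{2\gamma}}\le B|z-x|^\beta\qquad(z\in\Omega).
\]
\end{itemize}
\end{assumption}

For $\beta=0$, this is just the invariance assumption of~\cite{HPSW}. For $\beta=1$, condition (ii) amounts to $\bE|F(z,\omega)-F(x,\omega)|^2\le B^2|z-x|^2$. By It\^o's formula and Gr\"onwall's lemma, this holds for the time-$T$ map of a stochastic differential equation (SDE) with Lipschitz coefficients that leaves $\overline\Omega$ invariant. It also holds with normal reflection in a convex domain, because the reflection term has a favourable sign. Here the seed is the Brownian path. If there is no reflection and the coefficients have bounded derivatives of all orders, then (ii) holds for every $\beta$, by the moment bounds for the derivatives of the flow~\cite{Kunita}.

\subsection{Recap on Monte Carlo kernel EDMD}

Let $\cX=\{x_1,\dots,x_d\}\subset\Omega$ have fill distance $h_\cX=\sup_{x\in\Omega}\min_j|x-x_j|$. Let $S_\cX$ be the orthogonal projection onto the span of $\Phi_{x_1},\dots,\Phi_{x_d}$. We write $\bK_\cX=(\mathsf k(x_i,x_j))_{i,j}$, $\bk_\cX=(\Phi_{x_j})_j$ and $f_\cX=(f(x_j))_j$. The operators $T$ with $T=S_\cX TS_\cX$ are exactly those of the form
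\begin{equation}\label{e:form}
Tf=f_\cX^\top\bK_\cX^{-1}\,\mathbf M\,\bK_\cX^{-1}\bk_\cX,\qquad\mathbf M\in\R^{d\times d}.
\end{equation}
The estimator $\wh\cK^{\rm MC}$ of~\cite{HPSW} uses $\mathbf M_{ij}=\frac1m\sum_{k=1}^m\mathsf k(x_i,y_j^{(k)})$ with independent $y_j^{(k)}\sim\rho_{x_j}$. It is a one-round method with $md$ calls. In our setting, \cite[Theorems 2.6 and 2.8]{HPSW} state that for each fixed $f$ with $\|f\|\le1$, with probability at least $1-\delta$,
\begin{equation}\label{e:old}
\begin{aligned}
\|(\cK-\wh\cK^{\rm MC})f\|_\infty\le{}& C(1+\|\cK\|)h_\cX^\nu\\
&+C\Big(\max_{v\in\{\pm1\}^d}v^\top\bK_\cX^{-1}v\Big)^{1/2}\sqrt{\frac{\log(2d/\delta)}m}.
\end{aligned}
\end{equation}

\subsection{Main contribution: optimal error bounds}

From now on, $0<\delta\le1/8$, and $h_0\in(0,1]$ is the constant of Lemma~\ref{l:sob}. We write $\|T\|_{\bH\to C_b}=\sup_{\|f\|\le1}\|Tf\|_\infty$. The first result concerns the unchanged estimator.

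\begin{theorem}[$L^\infty$-error bound for Monte Carlo kEDMD]\label{t:mc}
Let $\cK\in L(\bH,\bH)$. Suppose that the points of $\cX$ have mutual distances at least $q_\cX$, where $0<q_\cX\le h_\cX\le h_0$. Then, with probability at least $1-\delta$,
\[
\|\cK-\wh\cK^{\rm MC}\|_{\bH\to C_b}\le C(1+\|\cK\|)h_\cX^\nu+C\Big(\frac{h_\cX}{q_\cX}\Big)^{\nu}\sqrt{\frac{\log(1/(q_\cX\delta))}{m}} .
\]
\end{theorem}

For quasi-uniform points, the ratio $h_\cX/q_\cX$ is bounded. To state the main result, define
\[
\mathsf N_R(\eps,\delta)=
\begin{cases}
\eps^{-2-(n-2\beta)/\nu}\big(\log^{[R]}(1/\eps)+\log(1/\delta)\big),&2\beta<n,\\[2pt]
\eps^{-2}\log(1/\delta),&2\beta\ge n.
\end{cases}
\]

\begin{theorem}[$L^\infty$-error bound for multilevel kEDMD]\label{t:ml}
Let $0<\eps\le1/2$, $R\ge1$ and $h_\cX\le h_0$. There is an $R$-round method that returns an operator $\wh\cK^{\rm ML}$ of the form \eqref{e:form} with the following property. For every simulator satisfying Assumption~\ref{ass}, with probability at least $1-\delta$,
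\[
\|\cK-\wh\cK^{\rm ML}\|_{\bH\to C_b}\le Ch_\cX^\nu+\eps
\qquad\text{and}\qquad\|\wh\cK^{\rm ML}\|\le\|\cK\|.
\]
The method makes at most $C\,\mathsf N_R(\eps,\delta)$ calls if $2\beta\ne n$, and at most $C\,\mathsf N_R(\eps,\delta)\log^4(1/\eps)$ calls if $2\beta=n$. For $\beta=0$, it uses only independent samples from the laws $\rho_x$.
\end{theorem}

The constants do not depend on $R$, so a few rounds remove the iterated logarithm. For instance, $\log^{[4]}(10^{100})=1$. The matching lower bound holds even for a single observable.

\begin{theorem}[Optimality]\label{t:low}
There are $B_0,\eps_0,c>0$ and $f_0\in\bH$ with $\|f_0\|=1$, depending only on $\Omega$, $\mathsf k$ and $\beta$, such that the following holds for $B\ge B_0$, $0<\eps\le\eps_0$ and $R\ge1$. Suppose that an $R$-round method with at most $N$ calls returns a function $\wh f$, and that $\bP(\|\wh f-\cK f_0\|_\infty\le\eps)\ge1-\delta$ for every simulator satisfying Assumption~\ref{ass}. Then $N\ge c\,\mathsf N_R(\eps,\delta)$.
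\end{theorem}

\begin{remark}[Comparison with \eqref{e:old}]
Let $u=(u_j)_j=\bK_\cX^{-1}\bk_\cX$ be the Lagrange functions, and let $h_\cX$ be small. The function $u_j$ equals one at $x_j$ and vanishes on $\cX\setminus\{x_j\}$. Since $\Omega$ is connected, this set has fill distance at most $3h_\cX$. Lemma~\ref{l:sob}(i) therefore gives $\|u_j\|\ge ch_\cX^{-\nu}$. Averaging over $v$, we obtain
\[
\max_{v\in\{\pm1\}^d}v^\top\bK_\cX^{-1}v\ge\operatorname{tr}\bK_\cX^{-1}=\sum_j\|u_j\|^2\ge c\,d\,h_\cX^{-2\nu}.
\]
As $d\ge ch_\cX^{-n}$, the bound \eqref{e:old} certifies accuracy $\eps$ only if $md\ge c\,\eps^{-4-2n/\nu}$. The table lists the numbers of calls for fixed $\delta$ and sufficiently many rounds. Its last column is the setting of the reflected SDEs in~\cite[Section 5]{HPSW}, which satisfy Assumption~\ref{ass}(ii) with $\beta=1$.
\begin{center}\small
\begin{tabular}{lll}
\toprule
&in general&$n=1$, $\nu=3/2$\\
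\midrule
bound \eqref{e:old}, at least&$\eps^{-4-2n/\nu}$&$\eps^{-16/3}$\\
Theorem~\ref{t:mc}&$\eps^{-2-n/\nu}\log(1/\eps)$&$\eps^{-8/3}\log(1/\eps)$\\
Theorem~\ref{t:ml}, $\beta=0$&$\eps^{-2-n/\nu}$&$\eps^{-8/3}$\\
Theorem~\ref{t:ml}, $0<\beta\neq n/2$&$\eps^{-2-\max\{0,n-2\beta\}/\nu}$&$\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem~\ref{t:low}, the second line is optimal among one-round methods for $\beta=0$, and the last two lines are optimal among all methods.
\end{remark}

\section{Multilevel decomposition of the Koopman operator}\label{s:multi}

We expand $\mu$ into local polynomial corrections, which we call details. The regularity of the simulator bounds the variance of the simulated details. Koopman invariance bounds the number of details that are large.

\subsection{Sobolev spaces}

We extend functions from $\Omega$ to $\R^n$ by Stein's operator~\cite{Stein}, which is bounded on $L^2$ and on $H^s$, and we keep the same symbol for the extension. Let $\cP$ be the space of polynomials of degree at most $\lceil s\rceil^2$. The Bramble--Hilbert lemma of integer or fractional order~\cite{DS}, the Sobolev embedding and scaling give, for every ball $U$ of radius $r$,
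\begin{equation}\label{e:bh}
\inf_{p\in\cP}\|g-p\|_{L^\infty(U)}\le Cr^\nu|g|_{s,U}.
\end{equation}
Here $|\cdot|_{s,U}$ is the Sobolev--Slobodeckij seminorm. By its definition, $\sum_U|g|_{s,U}^2\le C\|g\|^2$ for any family of balls with bounded overlap.

Choose $s'\in(\gamma+n/2,s)$ and put $\vartheta=1-s'/s$. The embedding $H^{s'}\subset C^\gamma$ and interpolation between $L^2$ and $H^s$ yield
\begin{equation}\label{e:gn}
\|g\|_{C^\gamma(\R^n)}\le C\|g\|_\infty^{\vartheta}\,\|g\|^{1-\vartheta}.
\end{equation}
Finally, fix $\phi\in C_c^\infty(U_{1/3}(0))$ with $0\le\phi\le1=\phi(0)$. The next two facts are standard.

\begin{lemma}\label{l:sob}
{\rm(i)} There is $h_0\in(0,1]$ such that $h_\cX\le h_0$ implies
\[
\|g\|_\infty\le Ch_\cX^\nu\|g\|+C\max_j|g(x_j)|\qquad(g\in\bH).
\]
In particular, $\|\cI-S_\cX\|_{\bH\to C_b}\le Ch_\cX^\nu$.

{\rm(ii)} If finitely many points $z_j$ have mutual distances at least $r\in(0,1]$, then $\|\sum_jv_j\phi((\cdot-z_j)/r)\|\le Cr^{-\nu}|v|$.
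\end{lemma}

\begin{proof}
(i) By~\cite[Theorem 3.14]{Wendland}, for $h_\cX\le h_0$ and $x\in\Omega$ there are weights $w_j$ with $\sum_jw_jp(x_j)=p(x)$ for all $p\in\cP$, with $\sum_j|w_j|\le C$, and with $w_j=0$ unless $|x-x_j|\le Ch_\cX$. Now \eqref{e:bh} gives $|g(x)-\sum_jw_jg(x_j)|\le Ch_\cX^\nu\|g\|$. For the second claim, note that $(\cI-S_\cX)f$ vanishes on $\cX$.

(ii) The supports are disjoint, so the $H^k(\R^n)$-norm is at most $C_kr^{n/2-k}|v|$ for integers $k\ge0$. Interpolate between $k=0$ and $k=\lceil s\rceil$.
\end{proof}

\subsection{Decay and sparsity of the details}

For $l\ge0$, let $\cQ_l$ be the set of half-open dyadic cubes of side $2^{-l}$ that meet $\Omega$. For $Q\in\cQ_l$, choose $x_Q\in Q\cap\Omega$. By the interior cone condition, $\Omega\cap U_{2^{-l}}(x_Q)$ contains a ball of radius $c2^{-l}$. We map a fixed $\cP$-unisolvent subset of the unit ball into this ball by translation and dilation, and call the image $Z_Q$. Let $\Pi_Qg\in\cP$ interpolate $g$ on $Z_Q$.

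Let $Q'$ be the parent of $Q$, with the convention $\Pi_{Q'}=0$ for $l=0$. We define functionals $D_{Q,\alpha}$ and functions $\psi_{Q,\alpha}$ by
\[
\Pi_Qg-\Pi_{Q'}g=\sum_{|\alpha|\le\lceil s\rceil^2}D_{Q,\alpha}(g)\,\big(2^l(\cdot-x_Q)\big)^\alpha,
\qquad\psi_{Q,\alpha}=\chi_Q\,\big(2^l(\cdot-x_Q)\big)^\alpha .
\]
Let $\cA_l$ be the set of indices $a=(Q,\alpha)$ with $Q\in\cQ_l$. Then $\#\cA_l\le C2^{nl}$ and $\sum_{a\in\cA_l}|\psi_a|\le C$. By scaling, each $D_a$ is a combination of at most $C$ point evaluations with coefficients bounded by $C$. For $l\ge1$, it annihilates $\cP$. The ball $U_Q$ with centre $x_Q$ and radius $4\sqrt n\,2^{-l}$ contains $Q$ and all these evaluation points. On each level, the balls $U_Q$ have bounded overlap.

It follows that, for $g\in\bH$ and $l,L\ge0$,
\begin{align}
\Big\|g-\sum_{l\le L}\sum_{a\in\cA_l}D_a(g)\psi_a\Big\|_\infty&\le C2^{-\nu L}\|g\|,\label{e:trunc}\\
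\sum_{a\in\cA_l}|D_a(g)|^2&\le C2^{-2\nu l}\|g\|^2.\label{e:bessel}
\end{align}
Indeed, on $Q\in\cQ_L$ the sum in \eqref{e:trunc} telescopes to $\Pi_Qg$, and \eqref{e:bh} applies. For $l\ge1$, \eqref{e:bh} also gives $|D_a(g)|\le C2^{-\nu l}|g|_{s,U_Q}$, which implies \eqref{e:bessel}. For $l=0$, use $\|g\|_\infty\le C\|g\|$.

The same points give a hierarchy of dictionaries. Let $P_k$ be the orthogonal projection onto the span of the features $\Phi_z$ with $z\in Z_Q$, $Q\in\cQ_l$, $l<k$. These projections increase with $k$, with $P_0=0$ and $\operatorname{rank}P_k\le C2^{nk}$. All details of $(\cI-P_k)f$ on levels $l<k$ vanish. Hence \eqref{e:trunc} and \eqref{e:gn} give
\begin{equation}\label{e:tail}
\|(\cI-P_k)f\|_{C^\gamma}\le C2^{-2\eta k}\|f\|,\qquad\eta:=\vartheta\nu/2 .
\end{equation}

Applying $D_a$ to $\bH$-valued functions, we define the simulated and the exact details
\[
\xi_a=D_a\big(\Phi_{F(\cdot,\omega)}\big),\qquad g_a=\bE\xi_a=D_a(\mu).
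\]
Thus $\la\xi_a,f\ra=D_a(f\circ F(\cdot,\omega))$ and $\la g_a,f\ra=D_a(\cK f)$. One copy of $\xi_a$ costs at most $C$ calls with a common seed. For $\beta=0$, we instead use a new seed at each evaluation point, which does not change $g_a$.

\begin{proposition}[Decay and sparsity]\label{p:det}
Under Assumption~\ref{ass}, the following hold for all $k,l\ge0$ and $\tau>0$.
\begin{itemize}
\item[(i)] $\bE\|(\cI-P_k)\xi_a\|^2\le C2^{-2\beta l}2^{-4\eta k}$ for $a\in\cA_l$.
\item[(ii)] $\#\{a\in\cA_l:\|P_kg_a\|>\tau\}\le C2^{nk}2^{-2\nu l}\tau^{-2}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We construct a random variable $M_a$ such that
\begin{equation}\label{e:Ma}
|\la\xi_a,f\ra|\le M_a\|f\|_{C^\gamma}\quad\text{for all }f\in\bH,\qquad\|M_a\|_{L^2}\le C2^{-\beta l}.
\end{equation}
Inserting $(\cI-P_k)f$ and using \eqref{e:tail} then proves (i). If $\beta=0$ or $l=0$, a constant $M_a$ suffices.

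Otherwise let $a=(Q,\alpha)$ and $x=x_Q$. Put
\[
y(z)=F(z,\omega)-F(x,\omega),\qquad v(z)=\sum_{0<|\kappa|<\beta}c_{x,\kappa}(z-x)^\kappa .
\]
Taking $z=x$ in Assumption~\ref{ass}(ii) shows that $c_{x,0}=F(x,\omega)$ almost surely. Therefore
\[
\|y(z)-v(z)\|_{L^{2\gamma}}\le B|z-x|^\beta,\qquad
\|y(z)\|_{L^{2\gamma}}+\|v(z)\|_{L^{2\gamma}}\le C|z-x|^{\min\{1,\beta\}}.
\]
The random polynomial $p(z)=\sum_{|\kappa|<\gamma}\partial^\kappa f(F(x,\omega))\,v(z)^\kappa/\kappa!$ has degree at most $\beta\gamma$, so it lies in $\cP$. Taylor's formula gives $|f(F(z,\omega))-p(z)|\le C\|f\|_{C^\gamma}M(z)$, where
\[
M=|y|^\gamma+|y-v|\,(1+|y|+|v|)^{\gamma-1}.
\]
By H\"older's inequality and $\gamma\min\{1,\beta\}=\beta$, we have $\|M(z)\|_{L^2}\le C|z-x|^\beta$. Since $D_a(p)=0$, \eqref{e:Ma} holds with $M_a=C\sum_{z\in Z_Q\cup Z_{Q'}}M(z)$.

(ii) Let $(e_j)$ be an orthonormal basis of the range of $P_k$. By \eqref{e:bessel},
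\[
\sum_{a\in\cA_l}\|P_kg_a\|^2=\sum_j\sum_{a\in\cA_l}|D_a(\cK e_j)|^2\le C2^{nk}2^{-2\nu l}\|\cK\|^2.\qedhere
\]
\end{proof}

The two estimates complement each other. Only few details are large on a small dictionary, while the simulation noise is small outside a large dictionary.

\section{Error bounds for the kernel EDMD approximants}\label{s:upper}

We first turn an estimate of $\mu$ into an operator of the form \eqref{e:form}. Then we construct the estimate.

\subsection{Deterministic step: a norm-stable approximant}

Let $\widetilde\mu:\Omega\to\bH$ and $\tau>0$ be given. Among all $T=S_\cX TS_\cX$ with
\begin{equation}\label{e:feas}
\|T^*\Phi_{x_j}-S_\cX\widetilde\mu(x_j)\|\le\tau\qquad(j=1,\dots,d),
\end{equation}
we choose one of minimal operator norm, breaking ties by the Hilbert--Schmidt norm. Minimizing a smoothness norm under residual constraints is a classical device in regression~\cite{Nem}. With $\widetilde{\mathbf M}_{ij}=\la\widetilde\mu(x_j),\Phi_{x_i}\ra$, the problem is to minimize the spectral norm of $\bK_\cX^{-1/2}\mathbf M\bK_\cX^{-1/2}$, subject to all columns of $\bK_\cX^{-1/2}(\mathbf M-\widetilde{\mathbf M})$ having length at most $\tau$. This convex problem is always feasible.

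\begin{proposition}[Deterministic error bound]\label{p:conv}
If $h_\cX\le h_0$ and $\max_j\|\widetilde\mu(x_j)-\mu(x_j)\|\le\tau$, then
\[
\|T\|\le\|\cK\|\qquad\text{and}\qquad\|\cK-T\|_{\bH\to C_b}\le C(1+\|\cK\|)h_\cX^\nu+C\tau .
\]
\end{proposition}

\begin{proof}
Since $(S_\cX\cK S_\cX)^*\Phi_{x_j}=S_\cX\mu(x_j)$, the operator $S_\cX\cK S_\cX$ satisfies \eqref{e:feas}. Hence $\|T\|\le\|\cK\|$. For $\|f\|\le1$, the function $g=(\cK-T)f$ satisfies $\|g\|\le2\|\cK\|$ and
\[
|g(x_j)|\le\|\cK(\cI-S_\cX)f\|_\infty+\|S_\cX\mu(x_j)-T^*\Phi_{x_j}\|\le Ch_\cX^\nu+2\tau .
\]
Lemma~\ref{l:sob}(i) completes the proof.
\end{proof}

\subsection{Probabilistic step: estimating the details}

Proposition~\ref{p:det} controls only second moments. We therefore replace sample means by a median-of-means estimator. The next lemma combines ideas from~\cite{HsuS,DLLO} and is proved in Appendix~\ref{a:mom}.

\begin{lemma}\label{l:mom}
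Let $\xi$ be a random element of a separable Hilbert space with norm $\|\cdot\|_+$, and let $\bE\|\xi\|_+^2\le\sigma^2$ with $\sigma>0$ known. From $t$ independent copies of $\xi$ one can compute $\wh g$ such that
\[
\bP(\|\wh g-\bE\xi\|_+>\tau)\le6\exp\big(-t\tau^2/(72\sigma)^2\big)\qquad\text{for all }\tau>0.
\]
\end{lemma}

\begin{proposition}[Multilevel error bound]\label{p:prob}
Let $0<\eps\le1/2$ and $R\ge1$. There is an $R$-round method, with the number of calls stated in Theorem~\ref{t:ml}, that returns $\widetilde\mu:\Omega\to\bH$ such that, under Assumption~\ref{ass},
\[
\bP\Big(\sup_{x\in\Omega}\|\widetilde\mu(x)-\mu(x)\|\le C\eps\Big)\ge1-\delta .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to the details.}
Let $L\ge1$ be minimal with $2^{-\nu L}\le\eps$. Put $\ell=\log^{[1]}(1/\eps)$, $\Lambda=\log(1/\delta)\ge1$ and $\theta=|n-2\beta|/4$. Note that $c\ell\le L\le C\ell$. For $0\le l\le L$, define
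\[
\tau_l=\begin{cases}\eps2^{-\theta l},&2\beta>n,\\ \eps/(L+1),&2\beta=n,\\ \eps2^{-\theta(L-l)},&2\beta<n.\end{cases}
\]
In each case, $\sum_l\tau_l\le C\eps$. We shall construct estimates $\wh g_a$ such that, with probability at least $1-\delta$,
\begin{equation}\label{e:goal}
\|\wh g_a-g_a\|\le4\tau_l\qquad\text{for all }l\le L,\ a\in\cA_l .
\end{equation}
The claim then holds for $\widetilde\mu=\sum_{l\le L}\sum_{a\in\cA_l}\psi_a\wh g_a$. To see this, apply \eqref{e:trunc} to $\cK f$ with $\|f\|\le1$ and use $\sum_{a\in\cA_l}|\psi_a|\le C$.

\smallskip\noindent\textbf{Step 2: Concentration.}
Let $J\ge0$ be the least integer with $2^{2\eta J}\ge\ell$, and define a Hilbert norm on $\bH$ by
\[
\|g\|_+^2=\sum_{k=0}^J2^{2\eta k}\|(\cI-P_k)g\|^2 .
\]
By Proposition~\ref{p:det}(i), $\bE\|\xi_a\|_+^2\le\sigma_l^2:=C2^{-2\beta l}$ for $a\in\cA_l$, with $C$ independent of $J$. Let $A\ge2$ be a constant, fixed below. For $w\ge1$, put
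\[
t_l(w)=\big\lceil2A\,(72\sigma_l/\tau_l)^2w\big\rceil .
\]
Reserve an infinite sequence of independent copies of $\xi_a$ for each $a$. Let $\wh g_a(w)$ be the estimator of Lemma~\ref{l:mom} based on the first $t_l(w)$ copies. It is defined whether or not the method draws these copies. Since $2w2^{2\eta k}\ge w+2^{2\eta k}$, the lemma gives
\begin{equation}\label{e:conc}
\bP\big(\|(\cI-P_k)(\wh g_a(w)-g_a)\|>\tau_l\big)\le6e^{-A(w+2^{2\eta k})},\qquad0\le k\le J.
\end{equation}
Set $b_l=2^{-2\beta l}\tau_l^{-2}$. As $\beta<\nu$ and $\tau_l\le\eps$, we have $b_l\ge2^{-2\nu L}\eps^{-2}\ge c$. Hence computing $\wh g_a(w)$ takes at most $Cb_lw$ calls. In the union bounds of Steps 3 and 5, the constants do not depend on $A$. In bounds on the number of calls, $A$ is absorbed into $C$.

\smallskip\noindent\textbf{Step 3: The case $2\beta\ge n$.}
Take $\wh g_a=\wh g_a(l+\Lambda)$, which needs one round. By \eqref{e:conc} with $k=0$, \eqref{e:goal} fails with probability at most $C\sum_l2^{nl}e^{-A(l+\Lambda+1)}$. This is at most $\delta$ for large $A$. The number of calls is at most
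\[
C\sum_{l\le L}2^{(n-2\beta)l}\tau_l^{-2}(l+\Lambda)\le
\begin{cases}C\eps^{-2}\Lambda,&2\beta>n,\\ C\eps^{-2}\ell^4\Lambda,&2\beta=n.\end{cases}
\]

\smallskip\noindent\textbf{Step 4: The stopping rule for $2\beta<n$.}
We may assume that $R$ does not exceed the least $R^*\ge1$ with $\log^{[R^*]}(1/\eps)=1$, since $\mathsf N_R$ is constant for $R\ge R^*$. Put $\lambda_q=\log^{[R+1-q]}(1/\eps)$ for $1\le q\le R$. Then
\[
\lambda_R=\ell,\qquad\lambda_{q+1}\le e^{\lambda_q},\qquad\lambda_q\ge q-1 .
\]
The last inequality holds because $\lambda_q>1$ for $q\ge2$, and hence $\lambda_{q+1}=e^{\lambda_q}$ for $2\le q<R$. For $a\in\cA_l$, we abbreviate
\[
i=L-l,\qquad w_{l,q}=i+\Lambda+\lambda_q,\qquad\wh g_a^{\,q}=\wh g_a(w_{l,q}).
\]
Initially all indices are active. In round $q$, the method draws the copies needed to compute $\wh g_a^{\,q}$ for every active $a$. If
\begin{equation}\label{e:stop}
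\|P_J\wh g_a^{\,q}\|\le2\tau_l\qquad\text{or}\qquad q=R,
\end{equation}
it sets $\wh g_a=\wh g_a^{\,q}$ and deactivates $a$.

\smallskip\noindent\textbf{Step 5: Accuracy.}
Let $k(a)$ be the largest $k\in\{0,\dots,J\}$ with $\|P_kg_a\|\le\tau_l$. This number is deterministic, and it exists because $P_0=0$. Let $\mathcal E$ be the event that, for all $a$ and $q$,
\[
\|\wh g_a^{\,R}-g_a\|\le\tau_l\qquad\text{and}\qquad\|(\cI-P_{k(a)})(\wh g_a^{\,q}-g_a)\|\le\tau_l .
\]
On $\mathcal E$, \eqref{e:goal} holds. This is clear if $a$ stops in round $R$. If it stops earlier, then \eqref{e:stop} gives
\[
\|P_{k(a)}(\wh g_a-g_a)\|\le\|P_J\wh g_a\|+\|P_{k(a)}g_a\|\le3\tau_l,
\]
and the remaining component has norm at most $\tau_l$.

There are at most $e^{C\ell}$ indices in total. If $k(a)=k<J$, then $\|P_{k+1}g_a\|>\tau_l$. Proposition~\ref{p:det}(ii) and $2^{-\nu L}\le\eps$ therefore give
\begin{equation}\label{e:count}
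\#\{a\in\cA_l:k(a)=k\}\le C2^{nk}2^{2(\nu+\theta)i}\qquad(k<J).
\end{equation}
We sum \eqref{e:conc} over $a$ and $q$, using $\sum_qe^{-\lambda_q}\le C$, $\lambda_R=\ell$ and $2^{2\eta J}\ge\ell$. This yields
\[
\bP(\mathcal E^c)\le Ce^{-A\Lambda}\Big(e^{(C-A)\ell}+\sum_{i,k\ge0}2^{nk+2(\nu+\theta)i}\,e^{-A(i+2^{2\eta k})}\Big).
\]
The first term covers the first condition in $\mathcal E$, and also the second condition for indices with $k(a)=J$. The bracket tends to zero as $A\to\infty$, uniformly in $\ell\ge1$. We can thus fix $A$, independently of $\eps$, $\delta$ and $R$, so that $\bP(\mathcal E^c)\le\delta/2$.

\smallskip\noindent\textbf{Step 6: Number of calls.}
Let $N_0=\eps^{-2}2^{(n-2\beta)L}\le C\eps^{-2-(n-2\beta)/\nu}$. Since $n-2\beta=4\theta$,
\[
\#\cA_l\cdot b_l\le CN_02^{-2\theta i}.
\]
Every call belongs to at least one of the following four groups.

(a) The first round takes at most $CN_0\sum_i2^{-2\theta i}(i+\Lambda+\lambda_1)\le CN_0(\Lambda+\lambda_1)$ calls.

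(b) The levels with $2^{\theta i}>\ell$ take at most $CN_0\sum_i2^{-2\theta i}(i+\Lambda+2^{\theta i})\le CN_0\Lambda$ calls, even if none of their indices stops early.

(c) Consider the indices with $k(a)<J$ on levels with $2^{\theta i}\le\ell$. Here $2^i$ and $2^J$ are at most $C\ell^C$. By \eqref{e:count}, there are at most $C\ell^C$ such indices. Each takes at most $Cb_l(i+\Lambda+\ell)\le CN_02^{-nL}\ell^C\Lambda$ calls. As $L\ge c\ell$, their total is at most $CN_0\Lambda$.

(d) Consider rounds $2,\dots,R$ for the indices with $k(a)=J$. Such an index is active in round $q+1$ only if $\|P_J\wh g_a^{\,q}\|>2\tau_l$, which forces $\|\wh g_a^{\,q}-g_a\|>\tau_l$. By \eqref{e:conc}, this has probability at most $6e^{-2w_{l,q}}$. The index then takes at most $Cb_lw_{l,q+1}\le Cb_le^{w_{l,q}}$ calls in that round. The expected total is therefore at most
\[
C\sum_l\#\cA_l\cdot b_l\sum_qe^{-w_{l,q}}\le C\delta N_0 .
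\]
By Markov's inequality, the total is at most $CN_0$ with probability at least $1-\delta/2$.

Thus, with probability at least $1-\delta$, \eqref{e:goal} holds and at most $CN_0(\Lambda+\lambda_1)\le C\,\mathsf N_R(\eps,\delta)$ calls are made. To make the bound on the calls deterministic, the method returns $\widetilde\mu=0$ as soon as the next round would exceed it.
\end{proof}

\subsection{Proof of Theorems~\ref{t:mc} and~\ref{t:ml}}

\begin{proof}[Proof of Theorem~\ref{t:ml}]
Take $\widetilde\mu$ from Proposition~\ref{p:prob}, and let $\wh\cK^{\rm ML}$ be the operator of Proposition~\ref{p:conv} with $\tau=C\eps$. This proves the theorem with $C\eps$ in place of $\eps$ in the error bound. By \eqref{e:log}, replacing $\eps$ by $\eps/C$ changes the number of calls only by a constant factor.
\end{proof}

\begin{remark}[Several time steps]
Let $T=\wh\cK^{\rm ML}$. We have $\cK^t-T^t=\sum_{j<t}\cK^{t-1-j}(\cK-T)T^j$, and $\cK$ does not increase the supremum norm. On the event of Theorem~\ref{t:ml}, it follows that
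\[
\|\cK^t-T^t\|_{\bH\to C_b}\le(Ch_\cX^\nu+\eps)\sum_{j=0}^{t-1}\|\cK\|^j\qquad\text{for all }t\ge1 .
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:mc}]
As in~\cite{Koehne,HPSW}, we write $\cK-S_\cX\cK S_\cX=\cK(\cI-S_\cX)+(\cI-S_\cX)\cK S_\cX$. By Lemma~\ref{l:sob}(i), this difference contributes at most $C(1+\|\cK\|)h_\cX^\nu$. With the Lagrange functions $u=\bK_\cX^{-1}\bk_\cX$, the remaining error is
\begin{gather*}
(\wh\cK^{\rm MC}-S_\cX\cK S_\cX)f(x)=\la S_\cX f,E(x)\ra,\\
E(x)=\sum_{j=1}^d\frac{u_j(x)}m\sum_{k=1}^m\big(\Phi_{y_j^{(k)}}-\mu(x_j)\big).
\end{gather*}
It suffices to bound $\sup_x\|E(x)\|$.

We first estimate $u$, following~\cite{DMS}. For $v\in\R^d$, the function $v^\top u$ is the interpolant of $v$ with minimal norm. Lemma~\ref{l:sob}(ii) gives $\|v^\top u\|\le Cq_\cX^{-\nu}|v|$. Lemma~\ref{l:sob}(i) and the embedding $\bH\subset C^\kappa$ with $\kappa=\min\{1,\nu\}/2$ now yield
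\[
|u(x)|\le C(h_\cX/q_\cX)^\nu,\qquad|u(x)-u(x')|\le Cq_\cX^{-\nu}|x-x'|^\kappa .
\]
Since $d\le Cq_\cX^{-n}$, there is a set $\mathcal N$ with $\cX\subset\mathcal N\subset\Omega$ and $\#\mathcal N\le Cq_\cX^{-C}$ such that every $x\in\Omega$ has a point $x'\in\mathcal N$ with $\sum_j|u_j(x)-u_j(x')|\le1$. As $E=\sum_ju_jE(x_j)$, we obtain $\sup_\Omega\|E\|\le2\max_{\mathcal N}\|E\|$.

Pinelis' inequality~\cite[Theorem 3.5]{Pinelis} states that independent centred Hilbert space valued variables with $\|X_i\|\le a_i$ satisfy $\bP(\|\sum_iX_i\|\ge\tau)\le2\exp(-\tau^2/(2\sum_ia_i^2))$. For $E(x)$, we have $\sum_ia_i^2\le C|u(x)|^2/m$. A union bound over $\mathcal N$ completes the proof.
\end{proof}

\section{Optimality: proof of Theorem~\ref{t:low}}\label{s:lower}

We need simulators whose paths oscillate on a small scale throughout $\Omega$, while their Koopman operators remain bounded on $\bH$. To achieve this, we let the oscillations rotate a uniformly distributed angle, which leaves its law unchanged.

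\begin{proof}[Proof of Theorem~\ref{t:low}]
\textbf{Step 1: The simulators.}
Choose $y_0\in\Omega$ and $y_1\in\R^n\setminus\{0\}$ such that $\Gamma(t)=y_0+y_1\cos t\in\Omega$ for all $t$. Let $f_0$ be the function $y\mapsto y_1^\top(y-y_0)$, normalized in $\bH$. For $\Theta$ uniform on $[0,2\pi)$, we have $c_0:=\bE[f_0(\Gamma(\Theta))\cos\Theta]>0$. Let $\eps_0=\min\{1/2,c_0/12\}$. Choose $r$ and define $\Delta$ by
\[
r_\eps:=(12\eps/c_0)^{1/\nu}\le r\le1,\qquad\Delta:=6\eps r^{-\beta}/c_0\le\tfrac12r^{\nu-\beta}\le\tfrac12 .
\]
Let $z_1,\dots,z_M$ be a maximal $r$-separated subset of $\Omega$, so that $M\ge\max\{1,cr^{-n}\}$. The functions $\phi_j=\phi((\cdot-z_j)/r)$ have disjoint supports. A seed is a tuple $\omega=(\Theta,\zeta_1,\dots,\zeta_M)$ with signs $\zeta_j\in\{\pm1\}$, and
\[
F(x,\omega)=\Gamma\Big(\Theta+\sum_{j=1}^M\zeta_j\arcsin\big(\tfrac12r^\beta\phi_j(x)\big)\Big).
\]
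In all simulators, $\Theta$ is uniform and the signs are independent given $\Theta$. In simulator $0$, all signs are fair given $\Theta$. In simulator $j\ge1$, only $\zeta_j$ is biased:
\[
\bP(\zeta_j=\pm1\mid\Theta)=\tfrac12(1\pm\Delta\sin\Theta).
\]

Write $G=f\circ\Gamma$. By the rotation invariance of $\Theta$ and the identity $\sin(\Theta-t)-\sin(\Theta+t)=-2\cos\Theta\sin t$, the Koopman operators are
\[
\cK_0f=\bE G(\Theta),\qquad\cK_jf=\bE G(\Theta)-\tfrac12\Delta r^\beta\,\bE[G(\Theta)\cos\Theta]\,\phi_j .
\]
Lemma~\ref{l:sob}(ii) gives $\|\cK_j\|\le C(1+\Delta r^{\beta-\nu})\le C$ for all $j\ge0$.

Next let $\beta>0$ and $p=\lceil\beta\rceil$. On $\R^n$, the derivatives of $F(\cdot,\omega)-\Gamma(\Theta)$ of order $k\in\{0,\dots,p\}$ are bounded by $Cr^{\beta-k}$. Hence the derivatives of order less than $\beta$ are bounded by $C$, and those of order $p-1$ are H\"older continuous with exponent $\beta-p+1$ and constant $C$. Taylor's formula gives Assumption~\ref{ass}(ii). So all $M+1$ simulators satisfy Assumption~\ref{ass} with a constant $B_0$ that depends only on $\Omega$, $\mathsf k$ and $\beta$.

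Finally, $\cK_jf_0=\cK_0f_0-3\eps\phi_j$ for $j\ge1$. The events $\mathcal E_j=\{\|\wh f-\cK_jf_0\|_\infty\le\eps\}$, $0\le j\le M$, are therefore disjoint. By hypothesis, $\bP_j(\mathcal E_j)\ge1-\delta$, where $\bP_j$ refers to simulator $j$.

\smallskip\noindent\textbf{Step 2: Likelihood ratios.}
We give the method additional information. Let $\cF_0$ be generated by its internal randomness and by the angles $\Theta^{(k)}$ of all seeds. A call $(x,k)$ with $\phi_j(x)\ne0$ \emph{uncovers} the sign $\zeta_j^{(k)}$. Each call uncovers at most one sign, and its answer is determined by that sign and the angle. Let $\cF_q$ be generated by $\cF_0$ and the signs uncovered in the first $q$ rounds. The number $n_{j,q}$ of signs $\zeta_j^{(k)}$ first uncovered in round $q$ is $\cF_{q-1}$-measurable, and $\sum_{j,q}n_{j,q}\le N$.

The density of $\bP_j$ with respect to $\bP_0$ on $\cF_q$ is
\[
Z_{j,q}=\prod_k\big(1+\Delta\zeta_j^{(k)}\sin\Theta^{(k)}\big),
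\]
where the product runs over the signs $\zeta_j^{(k)}$ uncovered so far. The Kullback--Leibler divergence between a fair sign and a sign with mean in $[-\Delta,\Delta]$ is at most $\Delta^2$ in either direction. Hence $W_{j,q}=\log(Z_{j,q}/Z_{j,q-1})$ satisfies
\begin{equation}\label{e:kl}
\bE_0[-W_{j,q}\mid\cF_{q-1}]\le\Delta^2n_{j,q},\qquad\bE_j[W_{j,q}\mid\cF_{q-1}]\le\Delta^2n_{j,q}.
\end{equation}
Put $I=\Delta^2N/M$.

\smallskip\noindent\textbf{Step 3: The confidence level.}
By \eqref{e:kl}, some $j\ge1$ has $\mathrm{KL}(\bP_0\|\bP_j)\le I$ on $\cF_R$. The Bretagnolle--Huber inequality~\cite[Lemma 2.6]{Tsybakov} gives
\[
2\delta\ge\bP_0(\mathcal E_0^c)+\bP_j(\mathcal E_0)\ge\tfrac12e^{-\mathrm{KL}(\bP_0\|\bP_j)}\ge\tfrac12e^{-I}.
\]
Since $\delta\le1/8$, we conclude that $I\ge\frac13\log(1/\delta)\ge\log2$.

\smallskip\noindent\textbf{Step 4: The number of rounds.}
Define $a_0=1$ and $a_{q+1}=a_q\exp\big(2^{q+2}(1+I)a_q\big)$. Let
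\[
p_q=\frac1M\sum_{j=1}^M\bP_j(Z_{j,q}>a_q),
\]
so that $p_0=0$. The negative part of $W_{j,q+1}$ is at most $e^{-W_{j,q+1}}$, whose conditional $\bP_j$-expectation given $\cF_q$ is one. By \eqref{e:kl}, the positive part satisfies $\bE_j[W_{j,q+1}^+\mid\cF_q]\le1+\Delta^2n_{j,q+1}$. Since $n_{j,q+1}$ is $\cF_q$-measurable, a change of measure gives
\[
\frac1M\sum_j\bE_j\big[W_{j,q+1}^+\chi_{\{Z_{j,q}\le a_q\}}\big]\le1+\frac{\Delta^2a_q}M\sum_j\bE_0n_{j,q+1}\le(1+I)a_q .
\]
If $Z_{j,q}\le a_q$ and $Z_{j,q+1}>a_{q+1}$, then $W_{j,q+1}>2^{q+2}(1+I)a_q$. Markov's inequality yields $p_{q+1}\le p_q+2^{-q-2}$, and so $p_R\le1/2$. As the events $\mathcal E_j$ are disjoint,
\[
\frac78\le\frac1M\sum_j\bP_j(\mathcal E_j)\le p_R+\frac{a_R}M\sum_j\bP_0(\mathcal E_j)\le\frac12+\frac{a_R}M .
\]
The numbers $v_q=2^{q+3}(1+I)a_q\ge8$ satisfy $v_{q+1}=2v_qe^{v_q/2}\le e^{v_q}$. The last display shows that $M\le3a_R\le v_R$. Therefore
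\[
\log^{[R]}M\le v_0=8(1+I)\le20I .
\]

\smallskip\noindent\textbf{Step 5: Choice of the scale.}
Steps 3 and 4 give
\[
N=\frac{MI}{\Delta^2}\ge c\,\eps^{-2}r^{2\beta-n}\big(\log^{[R]}M+\log(1/\delta)\big).
\]
For $2\beta\ge n$, take $r=1$. For $2\beta<n$, take $r=r_\eps$. In the latter case $\log^{[1]}(1/\eps)\le C\log^{[1]}M$, and \eqref{e:log} gives $\log^{[R]}(1/\eps)\le C\log^{[R]}M$ with $C$ independent of $R$. In both cases, $N\ge c\,\mathsf N_R(\eps,\delta)$.
\end{proof}

\section{Conclusions and outlook}\label{s:concl}

For Sobolev kernels and quasi-uniform points, the Monte Carlo error of kEDMD is not amplified by the conditioning of the kernel matrix. Multilevel sampling reduces the number of simulations further, down to the Monte Carlo order $\eps^{-2}$ for sufficiently regular simulators. For $2\beta\ne n$, Theorems~\ref{t:ml} and~\ref{t:low} determine the optimal number up to constants, for every confidence level and every number of rounds.

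We have not determined the correct logarithmic factor for $2\beta=n$, nor the optimal order for $\gamma\ge\nu$. We have also counted only calls to an exact simulator. For SDEs, it would be natural to include the time discretization as a second multilevel parameter.

\appendix

\section{Proof of Lemma~\ref{l:mom}}\label{a:mom}

All distances refer to $\|\cdot\|_+$. Put $g=\bE\xi$ and $r_k=8\sigma\sqrt{k/t}$. For $1\le k\le t$, form $k$ disjoint groups of $\lfloor t/k\rfloor\ge t/(2k)$ copies. By Chebyshev's inequality, each group mean is farther than $r_k$ from $g$ with probability at most $1/32$. The probability that this happens for at least half of the groups is at most $2^k32^{-k/2}\le e^{-k}$.

Let $m_k$ be the first group mean that lies within $2r_k$ of more than half of the group means. Put $m_k=0$ if there is none, or if $k>t$. Suppose that more than half of the group means lie within $r_k$ of $g$. Then a group mean with the required property exists, and $\|m_k-g\|_+\le3r_k$ because two majorities intersect. For $k>t$, the same bound always holds, since $\|g\|_+\le\sigma$.

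Let $\wh k\le t+1$ be the least $k\ge1$ with $\|m_k-m_j\|_+\le6r_j$ for all $j\ge k$, and set $\wh g=m_{\wh k}$. Fix $k\ge1$. With probability at least $1-2e^{-k}$, we have $\|m_j-g\|_+\le3r_j$ for all $j\ge k$. On this event, $\wh k\le k$, and hence
\[
\|\wh g-g\|_+\le6r_k+3r_k=72\sigma\sqrt{k/t}.
\]
Now take $k=\lfloor t\tau^2/(72\sigma)^2\rfloor$ and use $2e\le6$. If this $k$ is zero, the claimed bound exceeds one and holds trivially. \qed

\end{document}
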